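# A threshold at radius n/2 for the convergence of constrained simulated annealing on planted Gaussian subset sums

Claude

*Autonomous unpublished manuscript*

**Abstract** Constrained simulated annealing (CSA) makes noisy descents in the variables of a penalty function and noisy ascents in its penalties. Wah, Chen and Wang state that, under slow cooling, it converges to a constrained global minimum of a discrete problem. We show that this fails on almost every instance of a standard random model unless the neighborhoods are extremely large. The constraint is one planted subset-sum equation in $n$ binary variables with half-normal weights. A move flips at most $k$ variables, and the penalty ranges over a finite set with minimum zero and a sufficiently large maximum. If a neighborhood is a vanishing fraction of the cube, that is, if $k=n/2-\omega(\sqrt n)$, then with high probability no nonincreasing cooling schedule makes CSA converge to the solution, and slow cooling makes it converge to infeasible points. This holds for all objectives. If $k\ge n/2+n^{4/5}$, then with high probability slow cooling succeeds. For single flips and regularly distributed weights we also determine the limiting violation. With weights $1,\dots,n$ and half their sum as the target, it is $(1+o(1))\,n/(4\sqrt2)$.

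**Keywords** Asymptotic convergence · Constrained simulated annealing · Lower bounds · Neighborhood size · Random subset sum · Virtual energy

## 1 Problem definition

We study binary problems with one linear equation:

$$(P):\qquad \min_{x\in\{0,1\}^n} f(x)\quad\text{subject to}\quad a\cdot x=b, \tag{1}$$

where the weights $a_i$ are positive and $f$ is arbitrary. The *violation* of $x$ is $h(x)=|a\cdot x-b|$, and the penalty function is $L(x,\alpha)=f(x)+\alpha h(x)$. We write $D=\max f-\min f$ and $a_{\min}=\min_i a_i$.

**Definition 1** The *neighborhood of radius* $k$, denoted $\mathcal N_k(x)$, consists of the points at Hamming distance $1,\dots,k$ from $x$. Its size is $V=\sum_{j=1}^k\binom nj$.

**Definition 2** In a *planted Gaussian instance*, the $a_i$ are absolute values of independent standard normal variables, $x^*$ is an independent uniform point of $\{0,1\}^n$, and $b=a\cdot x^*$. A property holds *with high probability* (w.h.p.) if its probability over the instance tends to one as $n\to\infty$.

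In such an instance $h$ is almost surely injective. Hence $x^*$ is the only feasible point, and it is the constrained global minimum for every $f$.

**Definition 3** On a fixed instance, a random search $x_0,x_1,\dots$ *converges to* a set $B$ if $\Pr(x_t\in B)\to1$ as $t\to\infty$.

Wah, Chen and Wang [15, Theorem 4] state that CSA converges in this sense to the constrained global minima. Their proof has a gap (Sect. 2.1), and once it is noticed, small counterexamples are easy to find (Example 1). A small counterexample leaves open how much of the statement survives. It might still hold for typical instances, for richer neighborhoods, for a better schedule, or when the penalties are kept colder than the variables. We examine these four possibilities and obtain three results.

First, we prove a lower bound on the neighborhood size (Theorem 1(a)). On planted Gaussian instances with a large maximum penalty, CSA fails w.h.p. whenever $V=o(2^n)$. The failure holds for all objectives, all nonincreasing schedules, and any fixed ratio between the two temperatures.

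Second, we show that the bound on the radius is asymptotically tight (Theorem 1(b)). Convergence is restored w.h.p. at radius $n/2+n^{4/5}$, where a single move can reach almost the whole cube.

Last, we compute the violation to which CSA converges under single flips (Theorem 2). This result is deterministic. It applies to weights with a regular limiting distribution, whatever the number of feasible points.

## 2 Previous work on annealing and subset sums

### 2.1 Annealing with penalties

Hajek [8] characterized the schedules under which ordinary simulated annealing converges to a global minimum. Consequently, annealing $L(\cdot,A)$ with a sufficiently large *fixed* penalty $A$ solves any feasible instance of (1), for every $k\ge1$. The failures below are therefore caused by the penalty updates.

CSA was introduced in [16] and extended to partitioned constraints (CPSA) in [15]. Its analysis uses the virtual energy of Freidlin and Wentzell [6] and Trouvé [14]. The last step of [15, Appendix B] reverses a path in a spanning tree and writes the change in cost as a telescoping sum of increments of $L$. This is correct for moves of the variables. A move of the penalty contributes with the opposite sign, so the sum need not telescope when the path lowers the penalty and later raises it. We know of no published correction.

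Our comparison of virtual energies (Lemma 1) adapts the tree surgery behind Ellison's radius–coradius theorem [5]. The use of eventual monotonicity in Appendix A follows Anily and Federgruen [1].

### 2.2 Random subset sums

The second-moment analysis of random partitions goes back to Karmarkar, Karp, Lueker and Odlyzko [11]. Borgs, Chayes and Pittel [3] and Borgs, Chayes, Mertens and Nair [2] proved Poisson limits for the sums near a given value. We borrow their factorial-moment method, including the separate treatment of linearly dependent tuples. What we need in addition is a joint Poisson limit *inside the Hamming balls around several near-solutions*, for every diverging radius with $V=o(2^n)$.

Barriers in these landscapes were studied numerically in [13]. Gamarnik and Kızıldağ [7] and Mallarapu and Sellke [12] used the isolation of good partitions to obtain hardness results, including slow mixing. Running-time lower bounds for annealing on other problems appear in [4]. These results restrict what can be done with limited resources. Ours hold with unlimited time.

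## 3 Traps of constrained simulated annealing

In this section we specify the Markov chain and give a deterministic condition under which it fails.

### 3.1 The Markov chain

As in [15, Sect. 4], the penalty lies in a finite set $\Lambda$. We assume that its minimum is $0$, the value at which the algorithm starts, and we call its maximum $A>0$ the *cap*. A state is a pair $z=(x,\alpha)$.

A move either replaces $x$ by a point of $\mathcal N_k(x)$ or, if $h(x)>0$, replaces $\alpha$ by an adjacent value in $\Lambda$. Longer penalty moves at infeasible points may also be allowed. Each move is generated with a positive probability that does not depend on the temperature $T$. It is accepted with probability $e^{-v/T}$, where its *cost* is

$$v\big((x,\alpha),(x',\alpha)\big)=\big(L(x',\alpha)-L(x,\alpha)\big)^+,\qquad v\big((x,\alpha),(x,\alpha')\big)=\theta\,(\alpha-\alpha')^+h(x). \tag{2}$$

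The case $\theta=1$ is the algorithm of [15]. It is also CPSA with one subproblem, so our counterexamples apply to [15, Theorem 5] as well. A general $\theta>0$ runs the penalty at temperature $T/\theta$. We keep $\theta$ fixed throughout.

For $T>0$ the transition matrix $P_T$ is irreducible, with stationary law $\pi_T$. Let $d(z,z')$ be the least cost of a path from $z$ to $z'$. The *virtual energy* $W(z)$ is the least cost of a spanning tree directed toward $z$. Moving the root one edge at a time gives

$$W(z')\le W(z)+d(z,z'). \tag{3}$$

By the tree formula [6, Chap. 6], $\pi_T(z)$ is proportional to the sum, over these trees, of the products of their transition probabilities. Thus

$$\pi_T(z)=\Theta\big(e^{-(W(z)-\min W)/T}\big)\qquad(T\to0), \tag{4}$$

and $\pi_T$ has a limit $\pi_0$. The support of $\pi_0$ is exactly the set of minimizers of $W$. We call these states *stable*.

**Definition 4** A *schedule* is a deterministic nonincreasing sequence of positive temperatures $T_t$, one for each step. It is *slow* if $T_t\to0$ and $\sum_te^{-\Gamma/T_t}=\infty$. Here $\Gamma$ is the least value of $\max_z d(z,z^\circ)$ over the states $z^\circ$ that have a move of positive cost.

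Suppose that $\theta=1$, the optimum $x^*$ is unique, and $A\max_ia_i>D$. Taking $z^\circ=(x^*,A)$ gives $\Gamma\le N_L\Delta_L$ in the notation of [15]. The schedules prescribed in [15, Theorem 3] are then slow.

**Proposition 1**
(a) *Under a slow schedule, the law of the state converges to $\pi_0$ from every starting state.*
(b) *If $(x,\alpha)$ is stable and $x$ is infeasible, then $\alpha=A$, and no neighbor $x'$ has $L(x',A)<L(x,A)$.*

*Proof* Part (a) is proved in Appendix A. For (b), $\pi_0$ is stationary for the zero-temperature chain, so every stable state is recurrent for that chain. That chain never lowers $\alpha$, and it never increases $L$ once $\alpha=A$. If either conclusion failed, it could leave $(x,\alpha)$ and never return. □

### 3.2 Traps

CSA can leave any region by lowering the penalty to zero, and this is cheap where the violation is small. A feasible point with a nearly feasible neighbor is therefore easy to leave. An infeasible point surrounded by larger violations can be much harder to leave.

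**Definition 5** The *clearance* of $x$ is $c(x)=\min_{x'\in\mathcal N_k(x)}|a\cdot x'-a\cdot x|$.

**Definition 6** An infeasible point $x$ is a *trap* if, with $\ell=(1+\theta)h(x)$, there is a set $C\ni x$ such that:

1. $h(x)\le h(x')\le\ell$ for all $x'\in C$;
2. $h\ge\ell$ at every neighbor of $C$ outside $C$;
3. every point of $C$ has a path to $x$ along which $L(\cdot,A)$ does not increase.

In particular, an infeasible $x$ with $c(x)\ge(2+\theta)h(x)$ is a trap, with $C=\{x\}$.

**Lemma 1** *If $x$ is a trap and $R=\theta Ah(x)-D$, then $W(x,A)\le W(x,0)-R$.*

*Proof* Put $U(x',\alpha)=L(x',\alpha)-\alpha\ell$. Every move that starts in $C\times\Lambda$ costs at least the increase in $U$. This is immediate for a move of the variables. Raising the penalty does not increase $U$, because $h\le\ell$ on $C$. Lowering it by $\delta$ at $x'\in C$ increases $U$ by $\delta(\ell-h(x'))\le\delta\theta h(x')$.

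Take an optimal tree rooted at $(x,0)$. Follow it from $(x,A)$ until it reaches the root or leaves $C\times\Lambda$. At the start $U=f(x)-\theta Ah(x)$, and at the end $U\ge\min f$. This segment therefore costs at least $R$.

Let $Z=\{z:d(z,(x,A))=0\}$. It contains $C\times\Lambda$, since one can raise the penalty to $A$ and then use condition 3. Delete all tree edges that start in $Z$, and insert a zero-cost tree on $Z$ directed toward $(x,A)$. The old root lies in $Z$, so the result is a spanning tree rooted at $(x,A)$. Its cost is lower by at least $R$. □

**Proposition 2** *Let $x^*$ be the only feasible point and let $x$ be a trap. Put $R=\theta Ah(x)-D$ and $E=(1+\theta)Ac(x^*)+(n+1)D$.*
(a) *If $R>E$, then every stable state is infeasible.*
(b) *If $R>2E$, then CSA does not converge to $x^*$ under any schedule or from any starting state.*

*Proof* From $(x^*,\alpha)$, move to a neighbor $x'$ of violation $c(x^*)$ and lower the penalty to zero. Then go to $x$ by at most $n$ single flips that avoid $x^*$. This is possible because flipping the differing coordinates in increasing order and in decreasing order gives two paths with no common interior point. The total cost is at most $E$, and raising the penalty at $x$ costs nothing more. By (3) and Lemma 1,

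$$W(x^*,\alpha)-W(x,A)\ge R-E\qquad\text{for all }\alpha\in\Lambda. \tag{5}$$

This proves (a). Part (b) is deduced from (5) and the same path in Appendix A. □

**Example 1** Take $f=0$, $\theta=1$, $k=1$, and the constraint

$$x_1+11x_2+17x_3=17.$$

The only feasible point is $(0,0,1)$, and its clearance is 1. The point $(1,1,0)$ has violation 5. It is a trap with $C=\{(1,1,0),(0,1,0)\}$: the violations in $C$ are 5 and 6, and those next to $C$ are 11, 12, 16 and 17. Thus $R=5A$ and $E=2A$, and CSA fails for every cap and every schedule. The trap is the only infeasible local minimum of $h$, so slow cooling converges to it. □

## 4 Asymptotic behavior of CSA on subset-sum constraints

In this section we state the main theorems. Their proofs are in Appendices B–D.

### 4.1 The threshold for the radius

**Theorem 1** *Fix $\theta>0$, and consider planted Gaussian instances with radius $k=k(n)\ge1$.*

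(a) *Suppose that $V/2^n\to0$, or equivalently that $(n/2-k)/\sqrt n\to\infty$. Then w.h.p. the following hold simultaneously for every objective $f$, every $\Lambda$ with cap $A\ge n^2VD$, all generation probabilities, and all starting states:*

- *no schedule makes CSA converge to $x^*$;*
- *every slow schedule makes CSA converge to the set of infeasible points.*

(b) *Suppose that $k\ge n/2+n^{4/5}$. Then w.h.p., for every $f$ and every $\Lambda$ with a sufficiently large cap, CSA converges to $x^*$ under every slow schedule.*

*If $f$ is constant, both parts hold for every cap $A>0$.*

The objective may depend on the instance. Hence a fixed positive minimum penalty $\alpha_{\min}$ does not help. One can absorb $\alpha_{\min}h$ into $f$ and apply (a) for all sufficiently large caps.

The reason for (a) is that $x^*$ has the clearance of a typical point, whereas CSA can settle at an unusually isolated near-solution. The next statement makes this precise.

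**Proposition 3** *Let $k\ge2$ and $V/2^n\to0$, and fix $K\ge1$. W.h.p. a planted Gaussian instance has a point $x$ with*

$$h(x)\ge K\,c(x^*),\qquad c(x)\ge K\,h(x),\qquad h(x)\ge1/V. \tag{6}$$

### 4.2 The limiting violation under single flips

For $k=1$ every point has clearance $a_{\min}$, and the traps have a different form. They choose all the light items and leave out only heavy ones.

**Definition 7** A sequence of constraints is *regular* if $b/\sum_ia_i\to\beta\in(0,1)$ and the empirical distribution of the weights converges, weakly and in its mean, to a law $\nu$. We require that $\nu$ has a finite mean and no atoms, and that its support is an interval starting at $0$. The *critical weight* $q$ is defined by

$$\int_0^q u\,d\nu(u)=\max(\beta,1-\beta)\int_0^\infty u\,d\nu(u). \tag{7}$$

**Theorem 2** *Fix $\theta>0$ and let $k=1$. Consider a regular sequence of constraints, with objectives and caps satisfying $Aa_{\min}>D$ and $nD/A\to0$. Then, uniformly over the stable states $(x,\alpha)$,*

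$$h(x)\longrightarrow r^*:=\frac{q}{2(1+\theta)}\qquad(n\to\infty). \tag{8}$$

By Proposition 1(a), this is the violation at which slow cooling ends.

**Example 2** Let $\theta=1$, $a_i=i$, $b=\lfloor n(n+1)/4\rfloor$ and $D/A\to0$. The constraint is feasible, since every integer between $0$ and $n(n+1)/2$ is a subset sum. After dividing the weights by $n$, the law $\nu$ is uniform on $[0,1]$ and $q=1/\sqrt2$. Slow cooling therefore misses the target by $(1+o(1))\,n/(4\sqrt2)$, about 18% of the largest weight.

Planted Gaussian instances drawn from one infinite sequence are almost surely regular, with $\beta=1/2$ and $q=\sqrt{2\ln2}$. For large caps their limiting violation is $\sqrt{2\ln2}/4\approx0.294$. □

## 5 Conclusions

On planted Gaussian subset sums with large caps, the convergence statement of [15] cannot be recovered by discarding exceptional instances, changing the schedule, or changing the temperature ratio by a constant. It can be recovered by enlarging the Hamming radius, but only once the radius reaches $(1/2+o(1))n$. Annealing with a large fixed penalty needs only radius one.

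These results concern the current state of the search, as the convergence theorems of [15] do. They do not prevent CSA from visiting the solution and recording it. We have not determined the behavior between the two ranges of Theorem 1, and we have proved that theorem only for half-normal weights.

## Appendix A: proofs of Propositions 1(a) and 2(b)

Every entry of $P_T$ is a finite sum $\sum_jc_je^{-\gamma_j/T}$. Stationary probabilities and hitting probabilities are ratios of such sums. The derivative of such a ratio with respect to $1/T$ has a numerator of the same form, so its sign is constant for small $T$. These probabilities therefore have absolutely summable increments along any schedule with $T_t\to0$.

**Proposition 1(a).** Let $M$ be the number of states, and let $z^\circ$ attain the minimum in Definition 4. The probability of staying at $z^\circ$ is bounded below along the schedule, because one of its moves has positive cost. In $M$ steps ending at time $t$, the chain can follow a cheapest path from any state to $z^\circ$ and wait there. This has probability at least a constant times $e^{-\Gamma/T_t}$.

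Since $T_t$ is monotone, these bounds have a divergent sum over consecutive blocks of $M$ steps. The chain is thus weakly ergodic. A weakly ergodic chain whose stationary laws have summable increments converges to the limit of those laws [10, Chap. V]. □

**Proposition 2(b).** Put $F=\{x^*\}\times\Lambda$ and $\bar z=(x,A)$. Suppose that $\Pr(z_t\in F)\to1$. Then $T_t\to0$, since otherwise the probability of leaving $F$ in one step would be bounded below.

Let $u_T(z)$ be the probability that the chain at constant temperature $T$, started at $z$, reaches $\bar z$ before $F$. Thus $u_T=0$ on $F$, $u_T(\bar z)=1$, and $P_Tu_T=u_T$ elsewhere. The path constructed in Sect. 3.2 does not return to $F$. Hence $P_Tu_T\ge c_0e^{-E/T}$ on $F$, for some $c_0>0$.

Put $\epsilon_T=1-P_Tu_T(\bar z)$. Stationarity gives

$$\pi_T(\bar z)\,\epsilon_T=\sum_{z\in F}\pi_T(z)\,P_Tu_T(z)\le\pi_T(F).$$

By (4), (5) and $R>2E$, we get $\epsilon_T=o(e^{-E/T})$. The numbers $\eta_t=\|u_{T_{t+1}}-u_{T_t}\|_\infty$ are summable, and

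$$\mathbb E\,u_{T_{t+1}}(z_{t+1})-\mathbb E\,u_{T_t}(z_t)\ \ge\ c_0e^{-E/T_t}\Pr(z_t\in F)-\epsilon_{T_t}-\eta_t. \tag{9}$$

The left side has bounded partial sums. Therefore $\sum_te^{-E/T_t}<\infty$, and so $\sum_t\epsilon_{T_t}<\infty$.

Choose $t_0$ with $\sum_{t\ge t_0}(\epsilon_{T_t}+\eta_t)<1/2$ and $\Pr(z_{t_0}=\bar z)>0$. The second condition holds for all large $t_0$, because the chain can reach $\bar z$ and stay there by rejecting decreases of the penalty. Inequality (9) also holds conditionally on $z_{t_0}=\bar z$, and it keeps the conditional mean of $u_{T_t}(z_t)$ above $1/2$. Hence $\Pr(z_t\notin F)\ge\Pr(z_{t_0}=\bar z)/2$ for all $t\ge t_0$, a contradiction. □

## Appendix B: proof of Theorem 2

By complementing the variables if necessary, assume that $\beta\ge1/2$. Item $i$ is *chosen* if $x_i=1$. A point has a *deficit* if $a\cdot x<b$ and a *surplus* if $a\cdot x>b$.

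Fix a small $\varepsilon>0$ such that $q+\varepsilon$ is interior to the support of $\nu$. Call an item *light* if its weight is at most $\varepsilon$. Constants in $O(\varepsilon)$ depend only on $\theta$, and $n$ is large. Regularity gives two facts.

- Every fixed subinterval of $(0,q+\varepsilon)$ of positive length contains $\Theta(n)$ weights. In particular, the total weight of the light items tends to infinity, and consecutive weights in $[q-\varepsilon,q+\varepsilon]$ differ by less than $\varepsilon$.
- The items of weight at most $q+\varepsilon$ have a total exceeding both $b$ and $\sum_ia_i-b$. So a point with a deficit leaves one of them unchosen, and a point with a surplus chooses one of them.

**(a) Construction of a trap.** Put $r=(q-\varepsilon)/(2(1+\theta))$. Sort the items by increasing weight, and choose the longest prefix of total at most $b-r$. By (7), the weights at the end of this prefix tend to $q$. Its deficit lies in $[r,r+q+\varepsilon)$.

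Let $M=\lceil4(q+\varepsilon)/\varepsilon\rceil$. The last $M$ chosen weights lie in $[q-\varepsilon,q+\varepsilon/4]$. Slide these $M$ choices, heaviest first and one position at a time, to the last $M$ positions of weight at most $q+\varepsilon$. Those positions have weight at least $q+\varepsilon/2$. Each step increases the total by less than $\varepsilon$, and all steps together increase it by at least $M\varepsilon/4\ge q+\varepsilon$.

At some stage we therefore have a point $\bar x$ with deficit in $(r-\varepsilon,r]$, all of whose unchosen weights are at least $q-\varepsilon$. Put $\ell=(1+\theta)h(\bar x)\le(q-\varepsilon)/2$ and

$$C=\{x'\le\bar x:\ h(x')\le\ell\},$$

where the order is coordinatewise. Removing items increases the deficit. Adding to a point of $C$ an item not chosen by $\bar x$ gives a surplus of at least $q-\varepsilon-\ell\ge\ell$. Restoring a removed item lowers $h$ by at least $a_{\min}$, and so lowers $L(\cdot,A)$. Thus $\bar x$ is a trap. The point $\bar x$ does not depend on $f$ or $\Lambda$, and this step used only the condition $Aa_{\min}>D$ on them.

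Let $w=\min_xW(x,0)$. By (3), $W(\bar x,0)\le w+nD$. Lemma 1 now gives

$$\min W\le w-\theta A(r-\varepsilon)+(n+1)D.$$

Using (3) again, every path from a stable state to a state of penalty zero costs at least

$$A\big(\theta r^*-O(\varepsilon)\big). \tag{10}$$

**(b) Lower bound on the violation.** Let $(x,\alpha)$ be stable. If $x$ were feasible, flipping a light item and lowering the penalty to zero would cost $A\cdot O(\varepsilon)$, contrary to (10). So $x$ is infeasible, and $\alpha=A$ by Proposition 1(b). Lowering the penalty in place costs $\theta Ah(x)$. Hence $h(x)\ge r^*-O(\varepsilon)>2\varepsilon$.

**(c) Upper bound on the violation.** Suppose that $x$ has a deficit. For a surplus, exchange adding and removing in what follows.

By Proposition 1(b), no flip lowers $h$ by $a_{\min}$ or more. All light items are therefore chosen. Take an unchosen item of weight $u\le q+\varepsilon$. For the same reason, $u>h(x)$ and $u-h(x)>h(x)-a_{\min}$. Thus $u>2\varepsilon$ and $h(x)<(u+\varepsilon)/2$.

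Remove light items until the deficit $h'$ is at least $u/2$, removing none if this already holds. Then $h'\le u/2+\varepsilon<u$. Add the item of weight $u$, which leaves a surplus in $(0,h']$. Remove further light items until the surplus lies in $(0,\varepsilon]$, and then lower the penalty to zero.

The violation increases only in the first stage, and no item is flipped twice. The total cost is at most

$$A\big(h'-h(x)\big)+\theta A\varepsilon+nD\le A\big(q/2-h(x)+O(\varepsilon)\big).$$

Comparison with (10) gives $h(x)\le q/2-\theta r^*+O(\varepsilon)=r^*+O(\varepsilon)$. Since $\varepsilon$ is arbitrarily small, (8) follows. □

## Appendix C: proof of Proposition 3

By passing to subsequences, it suffices to treat two cases. Either $k\ge2$ is constant, or $k\to\infty$ with $k<n/2$ and $k/n\to\kappa\in[0,1/2]$.

### C.1 Constant radius

**Lemma 2** *Fix $j\ge1$, and take $j$ blocks of $M$ standard normal variables, all independent. For an interval $I\subset[-2,2]$, the probability that no sum of one variable from each block lies in $I$ is $O\big(1/(M^j|I|)+1/M\big)$, uniformly in $I$.*

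*Proof* The number of sums in $I$ has mean $\Theta(M^j|I|)$. Two sums without a common term are independent. There are $O(M^{2j-1})$ other pairs of distinct sums. Each such pair has correlation between $0$ and $1-1/j$, so both sums lie in $I$ with probability $O(|I|^2)$. Apply Chebyshev's inequality. □

The variables $\gamma_i=a_i(1-2x_i^*)$ are independent standard normals, and $a\cdot x-b=\sum_{i:\,x_i\ne x^*_i}\gamma_i$. Put $s=n^{-k+1/4}$. Lemma 2 with $j=k$ and $M=\lfloor n/k\rfloor$ gives $c(x^*)\le s$ w.h.p.

Reserve the set $J$ of the first $8k\lfloor n^{1/4}\rfloor$ indices. Call $u\in\{0,\pm1\}^n$ *small* if it has between 1 and $k$ nonzero entries and $|a\cdot u|\le2K^2s$. Each candidate is small with probability $O(s)$. By Markov's inequality, the following hold w.h.p.

- There are at most $n^{1/3}$ small vectors, since their expected number is $O(n^{1/4})$.
- No small vector has support meeting $J$, since the expected number that do is $O(n^{-1/2})$.
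- We have $a_{\min}>2K^2s$, since $ns\to0$. Every small vector then has entries of both signs.

We first choose $x$ outside $J$, using only the data outside $J$. Let $B$ be the union of the supports of the small vectors that avoid $J$. Start from $x^*$ and set $x_i=0$ on $B$. W.h.p. all weights are at most $\log n$, so now $-kn^{1/3}\log n\le a\cdot x-b\le0$.

W.h.p. there are $\Theta(n)$ indices outside $B\cup J$ with $x_i^*=0$ and $a_i\in[1/2,1]$. Switch them on, one at a time, until $a\cdot x-b\in[-1,0]$.

The variables $\gamma_i$, $i\in J$, are independent of these choices. By Lemma 2 with $j=8k$ and $M=\lfloor n^{1/4}\rfloor$, w.h.p. some flips in $J$ bring $a\cdot x-b$ into $[Ks,2Ks]$.

For a neighbor $x'$ of the resulting point $x$, the vector $x'-x$ is nonnegative on $B$. Every small vector has a negative entry in $B$, so $x'-x$ is not small. Hence $c(x)>2K^2s\ge Kh(x)$. Since $s\ge1/V$ for large $n$, (6) follows.

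### C.2 A moment formula for growing radius

Take independent uniform signs $\zeta_i$. Put $g_i=\zeta_ia_i$, and encode $x$ by the sign vector with entries $\zeta_i(2x_i-1)$. Then $g$ is standard Gaussian, and the code $\sigma_0$ of $x^*$ is uniform and independent of $g$. For the point $x$ with code $\sigma$,

$$a\cdot x-b=\tfrac12\,g\cdot(\sigma-\sigma_0),\qquad c(x)=\min_{S\in\mathcal S}|g\cdot\sigma1_S|.$$

Here $\mathcal S=\{S\subset[n]:1\le|S|\le k\}$, and $\sigma1_S$ equals $\sigma$ on $S$ and zero elsewhere.

Condition on $g\cdot\sigma_0=\xi\sqrt n$ for a fixed $\xi\ne0$. The vector $\sigma_0$ remains uniform. Let $\varphi$ be the standard normal density, and let $\psi$ be the density of $N(\sqrt\kappa\,\xi,1-\kappa)$ at zero. For intervals $I=I_n\subset(0,1]$ of positive length and a constant $\tau>0$, define

$$X=\{\sigma:\tfrac12g\cdot(\sigma-\sigma_0)\in I\},\qquad \mu=2^{n+1}|I|\varphi(\xi)/\sqrt n,$$

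$$s=\sqrt k/V,\qquad Z(\sigma)=\#\{S\in\mathcal S:|g\cdot\sigma1_S|\le\tau s\},\qquad\lambda=2\tau\psi .$$

We write $(Z)_r=Z(Z-1)\cdots(Z-r+1)$.

**Lemma 3** *Fix $m\in\{0,1,2\}$ and integers $r_0,\dots,r_m\ge0$ with sum $r$. Conditionally on $\xi$,*

$$\mathbb E\sum_{\substack{\sigma_1,\dots,\sigma_m\in X\\ \text{distinct}}}\ \prod_{l=0}^m\big(Z(\sigma_l)\big)_{r_l}=\big(\lambda^r+o(1)\big)\mu^m. \tag{11}$$

*For $r=0$, no assumption on $k$ is needed.*

*Proof* A *configuration of length* $p$ consists of sign vectors $\sigma_0,\dots,\sigma_m$ and sets $S_1,\dots,S_p\in\mathcal S$. Each index $j$ has a prescribed *owner* $l(j)\in\{0,\dots,m\}$. Put $w_j=\sigma_{l(j)}1_{S_j}$. Let $\Pi$ be the conditional probability that $\sigma_1,\dots,\sigma_m\in X$ and $|g\cdot w_j|\le\tau s$ for all $j$.

The left side of (11) is $2^{-n}\sum\Pi$. The sum runs over the configurations of length $r$ in which $\sigma_1,\dots,\sigma_m$ are distinct and owner $l$ has $r_l$ distinct sets. The *share* of a class of configurations of length $p$ is its size divided by $2^{(m+1)n}V^p$.

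Only linearly independent $\sigma_0,\dots,\sigma_m$ contribute. Indeed, they are distinct because $0\notin I$. No two are opposite, because all the $g\cdot\sigma_l$ have the sign of $\xi$ for large $n$. Finally, up to three pairwise nonparallel sign vectors are independent.

**(a) A bound for independent vectors.** Call a configuration *free* if all the $\sigma_l$ and $w_j$ together are linearly independent. Their Gram determinant is then a positive integer. Given $g\cdot\sigma_0$, the other linear forms have covariance determinant at least $1/n$, and so their joint density is at most $\sqrt n$. Hence

$$\Pi\le\sqrt n\,(2|I|)^m(2\tau s)^p\le n^{O(1)}(\mu/2^n)^mV^{-p}. \tag{12}$$

A class of free configurations of share $n^{-\omega(1)}$ thus contributes $o(\mu^m)$ to $2^{-n}\sum\Pi$.

**(b) Typical configurations.** The *pattern* of a coordinate is the pair $(\epsilon,e)\in\{\pm1\}^{m+1}\times\{0,1\}^p$ that lists its signs in the $\sigma_l$ and its memberships in the $S_j$. Fix a sufficiently small $\eta>0$. Call a configuration *typical* if:

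- every $|S_j|\ge(1-\eta)k$;
- the frequency of each pattern is within $\eta$ of $2^{-m-1}\kappa^{|e|}(1-\kappa)^{p-|e|}$, where $0^0=1$;
- when $\kappa=0$, also $|S_i\cap S_j|\le\eta k$ for $i\ne j$.

The atypical configurations have share $n^{-\omega(1)}$. For the first condition, note that $\binom n{i-1}/\binom ni\le\rho:=(1-\eta/2)\,2k/n$ for $i\le(1-\eta/2)k$. A uniform member of $\mathcal S$ is therefore too small with probability at most $k\rho^{\eta k/2-1}$. For the third condition, a pair fails with probability at most $2^k(k/n)^{\eta k}$. Both bounds are $n^{-\omega(1)}$, as one sees by treating $k\le\sqrt n$ and $k>\sqrt n$ separately. The first bound holds for every fixed $\eta$. Given the sizes of the sets, the second condition then follows from Hoeffding's inequalities for sampling with and without replacement [9].

In a typical configuration, the covariance matrix of the variables $g\cdot\sigma_l/\sqrt n$ and $g\cdot w_j/\sqrt k$ is within $O(\eta)+o(1)$ of that of

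$$G_l\quad(0\le l\le m),\qquad\sqrt\kappa\,G_{l(j)}+\sqrt{1-\kappa}\,G_j'\quad(1\le j\le p),$$

where all $G_l,G'_j$ are independent standard normals. For $\kappa>0$ this follows from the pattern frequencies. For $\kappa=0$ we also use $|w_i\cdot w_j|\le\eta k$ and $|w_j\cdot\sigma_l|\le k$.

The limiting matrix is nonsingular, so typical configurations are free and their sets with a common owner are distinct. The event defining $\Pi$ is a box that shrinks to the point $(\xi,\dots,\xi,0,\dots,0)$. The limiting conditional density at that point is $\varphi(\xi)^m\psi^p$. Therefore, uniformly over typical configurations,

$$\Pi=\big(1+O(\eta)+o(1)\big)(\mu/2^n)^m(\lambda/V)^p. \tag{13}$$

By (12) and (13), the free configurations of length $r$ contribute $(\lambda^r+O(\eta)+o(1))\mu^m$.

**(c) Dependent configurations.** In a configuration that is not free, keep all the $\sigma_l$ and a maximal collection of $p<r$ sets that leaves it free. Dropping the other sets cannot decrease $\Pi$.

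A subspace of dimension $m+1+p$ contains at most $3^{m+1+p}$ vectors with entries in $\{0,\pm1\}$, because it projects injectively onto some $m+1+p$ coordinates. Each shortened configuration therefore has $O(1)$ completions. Its span contains an *extra vector* $w=\sigma_{l_0}1_S$, where $S\in\mathcal S$ and $(l_0,S)$ differs from every retained pair $(l(j),S_j)$.

Atypical shortened configurations contribute $o(\mu^m)$ by (12). By (13), it remains to show that the typical configurations with an extra vector have share $o(1)$. Write

$$w=\sum_lb_l\sigma_l+\sum_jc_jw_j .$$

*Case $\kappa=0$.* Suppose that some $b_l\ne0$. Then $\sum_lb_l\epsilon_l\ne0$ for some $\epsilon$, so $w$ is nonzero on the $\Theta(n)$ coordinates of pattern $(\epsilon,0)$. This contradicts $|S|\le k$. Hence all $b_l$ vanish.

Each $S_j$ has more than $k/2$ elements that belong to no other retained set. So exactly one $c_j$ is nonzero, and $w=\pm w_j$. It follows that $S=S_j$, that $l_0\ne l(j)$, and that $\sigma_{l_0}$ equals $\sigma_{l(j)}$ or its negative on all of $S_j$. Such configurations have share $O(2^{-(1-\eta)k})=o(1)$.

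*Case $\kappa>0$.* Now every pattern occurs. Put $F_l(e)=b_l+\sum_{j:\,l(j)=l}c_je_j$. At a coordinate of pattern $(\epsilon,e)$, the entry of $w$ is $\sum_l\epsilon_lF_l(e)$, and it must be $0$ or $\epsilon_{l_0}$. Hence

$$F_{l_0}(e)+\sum_{l\ne l_0}\pm F_l(e)\in\{0,1\}\qquad\text{for all $e$ and all choices of signs.} \tag{14}$$

Suppose first that $F_l\equiv0$ for all $l\ne l_0$. Then $F_{l_0}$ is an affine function with values in $\{0,1\}$. It is therefore $0$, $1$, $e_j$ or $1-e_j$, with $l(j)=l_0$. Thus $S$ is empty, $[n]$, $S_j$, or the complement of $S_j$. The third is excluded because $w$ is extra, and the others because $1\le|S|\le k<n/2$.

So $F_l(e)\ne0$ for some $l\ne l_0$ and some $e$. At this $e$ the expression in (14) takes both values and is symmetric about $F_{l_0}(e)$, which forces $F_{l_0}(e)=1/2$. Changing the entries of $e$ owned by $l_0$ does not affect $F_l(e)$. Hence $F_{l_0}\equiv1/2$.

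Consequently $2w-\sigma_{l_0}$ lies in the span of the $\sigma_l$ with $l\ne l_0$ and the $w_j$ with $l(j)\ne l_0$. It is a sign vector that agrees with $\sigma_{l_0}$ exactly on $S$. That span contains $O(1)$ sign vectors and does not depend on $\sigma_{l_0}$. Such configurations have share $O(V/2^n)=o(1)$.

Letting $\eta\to0$ proves (11). When $r=0$ there are no sets, and $k$ plays no role. □

### C.3 Completion of the proof for growing radius

We use the Bonferroni inequalities: for a nonnegative integer $Z$, the partial sums of $\sum_r(-1)^r(Z)_r/r!$ bound the indicator of $Z=0$ alternately from above and below.

Fix $\tau_0\ge1$. Lemma 3 with $m=0$ and $\tau=\tau_0$ gives

$$\Pr\big(c(x^*)>\tau_0s\mid\xi\big)\to e^{-2\tau_0\psi}. \tag{15}$$

Now take $I=[K\tau_0s,2K\tau_0s]$ and $\tau=2K^2\tau_0$. Then $\mu=\Theta(2^n\sqrt{k/n}/V)$ tends to infinity. For $k\ge n/4$ this follows from $V=o(2^n)$, and for $k<n/4$ from $V\le2^{0.9n}$.

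Let $Y=\#\{\sigma\in X:Z(\sigma)=0\}$. Lemma 3 with $m=1$ gives $\mathbb EY\sim\mu e^{-\lambda}$. For $m=2$, apply the Bonferroni inequalities to $Z(\sigma_1)+Z(\sigma_2)$, using

$$(Z_1+Z_2)_r=\sum_j\binom rj(Z_1)_j(Z_2)_{r-j}.$$

This gives $\mathbb E\,Y(Y-1)\sim\mu^2e^{-2\lambda}$. By Chebyshev's inequality, $\Pr(Y>0\mid\xi)\to1$.

A point counted by $Y$ has $h(x)\ge K\tau_0s\ge1/V$ and $c(x)>2K^2\tau_0s\ge Kh(x)$. It satisfies (6) unless the event in (15) occurs. The variable $\xi$ is standard normal for every $n$. By dominated convergence, the failure probability has limit superior at most $\mathbb E\,e^{-2\tau_0\psi}$, which tends to zero as $\tau_0\to\infty$. □

## Appendix D: proof of Theorem 1

**(a)** Let $K=\max\{2+\theta,\,4(1+\theta)/\theta\}$. We claim that w.h.p. some point $x$ with $h(x)\ge Kc(x^*)$ and $h(x)\ge1/V$ is a trap for all the admissible $f$ and $\Lambda$.

For $k\ge2$, this follows from Proposition 3 and the remark after Definition 6. For $k=1$, use the point $\bar x$ of Appendix B(a). The instances are regular by the strong law of large numbers, so $h(\bar x)$ is bounded away from zero, while $c(x^*)=a_{\min}\to0$. Also $a_{\min}\ge n^{-2}$ w.h.p., so every positive $A\ge n^3D$ satisfies $Aa_{\min}>D$. This proves the claim.

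In the notation of Proposition 2,

$$R-2E=\theta Ah(x)-2(1+\theta)Ac(x^*)-(2n+3)D\ \ge\ \tfrac12\theta Ah(x)-(2n+3)D.$$

Since $Ah(x)>0$ and $Ah(x)\ge n^2D$, this is positive for large $n$. The two conclusions follow from Propositions 2 and 1(a).

**(b)** Use the encoding of Appendix C.2. Put $t=n2^{-n}$ and $\delta=n^{-2/5}$, and let $Q$ be the set of codes of the points with $h\le t$. It contains $\sigma_0$.

Apply Lemma 3 with $r=0$ and $I=(0,t]$, so that $\mu=2\sqrt n\,\varphi(\xi)$. Chebyshev's inequality and integration over $\xi$ give $|Q|\ge1/\delta$ w.h.p.

Now drop the conditioning on $\xi$. For distinct $\sigma,\sigma'\ne\sigma_0$, the integer vectors $(\sigma-\sigma_0)/2$ and $(\sigma'-\sigma_0)/2$ are nonzero and have different supports. Their Gram determinant is therefore at least one. The Gaussian density bound gives

$$\Pr(\sigma\in Q\mid\sigma_0)\le t,\qquad\Pr(\sigma,\sigma'\in Q\mid\sigma_0)\le t^2.$$

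By Hoeffding's inequality, the expected number of pairs of distinct members of $Q$ with $|\sigma\cdot\sigma'|>\delta n$ is at most $2(n+n^2)e^{-\delta^2n/2}=o(1)$. So w.h.p. there is no such pair. The average $\bar\sigma$ of $Q$ then satisfies

$$\|\bar\sigma\|^2\le n/|Q|+\delta n\le2\delta n.$$

For any sign vector $\sigma$, the Cauchy–Schwarz inequality gives $\sigma\cdot\bar\sigma\ge-\sqrt{2\delta}\,n$. Some member of $Q$ is therefore within Hamming distance $(1+\sqrt{2\delta})n/2\le k$ of $\sigma$. If $\sigma\notin Q$, that member has smaller violation. If $\sigma\in Q\setminus\{\sigma_0\}$, then $\sigma_0$ is within distance $(1+\delta)n/2\le k$.

Thus every infeasible point has a neighbor of strictly smaller violation. Choose $A$ so large that its product with the least gap between distinct values of $h$ exceeds $D$. That neighbor then also has a smaller value of $L(\cdot,A)$. By Proposition 1(b), every stable state has $x=x^*$, and Proposition 1(a) completes the proof. □
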